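# A Short Convergence Proof for the Safe and Sparse Newton Method in Entropic-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe and sparse Newton method (SSNS) of Tang and Qiu solves entropic-regularized optimal transport (OT) with sparsified Hessian matrices. Its main guarantee is convergence from every initial point, with a quadratic local rate. The existing proof passes through trust-region subproblems, Cauchy points, and nested arguments by contradiction. In this article, we give a direct and self-contained proof. A single inequality for the ratio of actual to predicted decrease yields both global convergence and the eventual acceptance of all steps, and the Hessian estimate behind it also yields the quadratic rate. We also correct the range of admissible step sizes: global convergence holds when their upper bound is at most two, and eventual acceptance holds when it is less than two. These ranges contain every step size recommended for SSNS, and counterexamples show that neither bound can be relaxed.

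## 1 Introduction

Entropic regularization [3] is a standard way to make large OT problems tractable. Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be probability vectors with positive entries, labeled so that $n\ge m$. Given a cost matrix $M\in\mathbb R^{n\times m}$ and a parameter $\eta>0$, the regularized problem is

$$\min_{T\ge0,\ T\mathbf 1_m=a,\ T^T\mathbf 1_n=b}\ \sum_{i,j}\big[T_{ij}M_{ij}+\eta T_{ij}(\log T_{ij}-1)\big].$$

Its dual is smooth and unconstrained, which makes the Newton method attractive [1]. The dual Hessian matrix is dense, however, and Tang et al. [11] therefore replace it with a sparse approximation. Tang and Qiu [12] develop this idea into SSNS, which adds a shift $\mu_k\|g_k\|I$ to the sparse matrix. Here $g_k$ is the current gradient, and the multiplier $\mu_k$ is adjusted according to the ratio $\rho_k$ of actual to predicted decrease. Their main result, Theorems 3 to 5 of [12], is that SSNS converges globally, eventually accepts every step, and has a quadratic rate under unit step sizes.

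The global part of their proof takes six lemmas. It supposes that the gradients stay away from zero, bounds $\mu_k$ under that supposition, and reaches a contradiction with the help of the Cauchy point of a trust-region subproblem. The local part then estimates $\rho_k$ a second time.

This detour can be avoided, because the step length, the sparsification error, and the shift all carry the factor $\|g_k\|$. Keeping this factor gives, at *every* iteration,

$$|\rho_k-1|\le\frac{C\|g_k\|}{(1-c_u/2)\,\sigma+\mu_k\|g_k\|},\tag{1}$$

where $c_u\le2$ bounds the step sizes and $C,\sigma>0$ are constants. The second term of the denominator gives $|\rho_k-1|\le C/\mu_k$, so $\mu_k$ is bounded, and convergence follows. For $c_u<2$, the first term then gives $\rho_k\to1$.

**Contribution** This article adds the following to the analysis in [12]:

1. We prove the three convergence theorems for the unmodified algorithm from two short lemmas. Only calculus and elementary linear algebra are used.
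2. We derive the required properties of the sparsified Hessian matrix from its quadratic form. This removes a Gershgorin case analysis, and improves the lower eigenvalue bound by a factor of $n$ when $n=m$.
3. We find the sharp upper limits on the step sizes. Theorems 3 and 4 of [12] are printed without any limit on $c_u$, and are false in that generality.

## 2 Background and Related Work

**Notation** We keep the notation of [12]. A tilde deletes the last entry of a vector or the last column of a matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For symmetric matrices, $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme eigenvalues, and $\preceq$ is the semidefinite order.

**The main objective** The dual variables are $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$, normalized by $\beta_m=0$. With $x=(\alpha^T,\tilde\beta^T)^T$, the function to be minimized is

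$$f(x)=\eta\sum_{i,j}T_{ij}-\alpha^Ta-\beta^Tb,\qquad T_{ij}=e^{(\alpha_i+\beta_j-M_{ij})/\eta}.\tag{2}$$

Differentiation gives the gradient and the Hessian matrix,

$$g(x)=\begin{bmatrix}T\mathbf 1_m-a\\ \tilde T^T\mathbf 1_n-\tilde b\end{bmatrix},\qquad H(x)=\eta^{-1}\begin{bmatrix}\mathbf{diag}(T\mathbf 1_m)&\tilde T\\ \tilde T^T&\mathbf{diag}(\tilde T^T\mathbf 1_n)\end{bmatrix}.$$

We verify in Section A.3 that $f$ has a unique minimizer $x^*$.

**Computational OT** The closest work is [12], to which the algorithm and the original forms of Theorems 1 to 5 are due. We know of no other convergence proof for SSNS. Wang and Qiu [15] show that sparsification does not widen the spectral range of $H$ when the first row and column of $T$ are retained, and they analyze a quasi-Newton method with a Wolfe line search; see also [10]. Pan et al. [7, 8] prove global and local quadratic convergence for sparse Newton methods on semi-dual problems, using Armijo backtracking. In these methods a line search enforces sufficient decrease, so there is no adaptive multiplier to control. Reading definiteness from a sum of squares, as we do, is a familiar device, used in [1] for the exact Hessian matrix and in [8] for a sparsified semi-dual one.

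**Newton-type methods** Shifts proportional to the gradient norm are studied in [6, 9], and Doikov [4] shows that a bounded multiplier suffices for quasi-self-concordant objectives. We borrow two standard techniques from adaptive regularization. One is to bound the predicted decrease directly from the equation defining the step. The other is to bound the multiplier by comparing that decrease with a Taylor remainder. For these, see especially Ueda and Yamashita [13], and also [2, 5, 14]. Those analyses concern other iterations and must accommodate nonconvex or degenerate problems. Our observation is that, for SSNS, the two techniques reduce to the single estimate (1), which absorbs the sparsification error and the free step size and serves both phases of convergence. No result from these papers is invoked in our proofs.

## 3 The Algorithm

### 3.1 Sparsifying the Hessian matrix

Given $x$ and a threshold $\delta\ge0$, the scheme of [12] makes two passes over $T$. In each column except the last, it marks as many of the smallest entries as possible while keeping their sum at most $\delta$. In each row, it then removes marks, largest entry first, until the marked entries sum to at most $\delta$. Let $\Delta$ hold the marked entries and zeros elsewhere. All that we need from this construction is

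$$0\le\Delta_{ij}\le T_{ij},\qquad \sum_j\Delta_{ij}\le\delta,\qquad\sum_i\Delta_{ij}\le\delta.\tag{3}$$

The sparsified Hessian matrix is

$$H_\delta(x)=H(x)-D,\qquad D=\eta^{-1}\begin{bmatrix}O&\tilde\Delta\\ \tilde\Delta^T&O\end{bmatrix}.$$

In particular, $H_0=H$. The first theorem bounds the error of this approximation.

**Theorem 1** (Approximation error)**.** *The entries of $D$ are nonnegative, its row and column sums are at most $\delta/\eta$, and $\|D\|\le\delta/\eta$.*

The second theorem gives eigenvalue bounds that do not depend on the threshold.

**Theorem 2** (Positive definiteness)**.** *Write $r=T\mathbf 1_m$ and $c=T^T\mathbf 1_n$. For all $x$ and all $\delta\ge0$,*

$$\sigma_{\max}(H_\delta)\le\frac2\eta\max\{\|r\|_\infty,\|c\|_\infty\},\qquad \sigma_{\min}(H_\delta)\ge\frac1{2\eta}\min_{i,j}T_{ij}>0.$$

The lower bound in [12] is this one multiplied by $(n-m+1)/n$.

### 3.2 The SSNS algorithm

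The iteration below is Algorithm 2 of [12].

> **Algorithm 1** SSNS.
>
> **Input:** $x_0$; $\mu_0,\nu_0,\kappa>0$; $0<c_l\le c_u$; $\gamma\ge1$; $\rho_0\in(0,\frac12)$; $\varepsilon_{tol}\ge0$.
>
> For $k=0,1,2,\ldots$:
>
> 1. Set $g_k=g(x_k)$. Stop if $\|g_k\|<\varepsilon_{tol}$ or $g_k=0$.
> 2. Set $\delta_k=\nu_0\|g_k\|^\gamma$, $A_k=H_{\delta_k}(x_k)$, $B_k=A_k+\mu_k\|g_k\|I$, and $p_k=-B_k^{-1}g_k$.
> 3. Pick any $\xi_k\in[c_l,c_u]$, and compute the predicted decrease and the ratio,
> $$P_k=-\xi_kg_k^Tp_k-\tfrac12\xi_k^2\,p_k^TA_kp_k,\qquad \rho_k=\frac{f(x_k)-f(x_k+\xi_kp_k)}{P_k}.$$
> 4. Set $\mu_{k+1}=4\mu_k$ if $\rho_k<\rho_0$, set $\mu_{k+1}=\max\{\mu_k/2,\kappa\}$ if $\rho_k\ge1-\rho_0$, and set $\mu_{k+1}=\mu_k$ otherwise.
> 5. If $\rho_k>0$, accept the step: $x_{k+1}=x_k+\xi_kp_k$. Otherwise set $x_{k+1}=x_k$.

As in [12], the symbol $\rho_0$ always denotes the fixed threshold. We also admit $\varepsilon_{tol}=0$, since a convergent run with a positive tolerance is finite, whereas statements about large $k$ concern infinite runs.

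### 3.3 Step size selection

Substituting $g_k=-B_kp_k$ into the definition of $P_k$ gives

$$P_k=\xi_k\Big[(1-\xi_k/2)\,p_k^TA_kp_k+\mu_k\|g_k\|\,\|p_k\|^2\Big].\tag{4}$$

This identity replaces the trust-region argument of [12]. It shows that $P_k>0$ whenever $\xi_k\le2$, so that accepted steps decrease $f$. For $\xi_k>2$, the numerator and denominator of $\rho_k$ can both be negative, and an uphill step is then accepted. The default interval in [12] is $[0.1,1]$, and the selection rule recommended there never exceeds one.

## 4 Theoretical Guarantees on Convergence

In the following theorems, the problem data, the initial point, the step sizes $\xi_k\in[c_l,c_u]$, and all parameters are arbitrary unless stated otherwise. The proofs are in Appendix A.

**Theorem 3** (Global convergence)**.** *Let $c_u\le2$. If Algorithm 1 does not terminate, then $\|g_k\|\to0$ and $\|x_k-x^*\|\to0$.*

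Once the gradient is small, the ratio test no longer interferes with the iteration.

**Theorem 4** (Eventual acceptance)**.** *Let $c_u<2$. If Algorithm 1 does not terminate, then for all sufficiently large $k$,*

$$\rho_k\ge1-\rho_0,\qquad \mu_k=\kappa,\qquad x_{k+1}=x_k+\xi_kp_k.$$

With unit steps, the method therefore attains the rate of the exact Newton method.

**Theorem 5** (Quadratic local rate)**.** *Let $\xi_k\equiv1$. If Algorithm 1 does not terminate, then there is a constant $L>0$ such that, for all sufficiently large $k$,*

$$\|x_{k+1}-x^*\|\le L\|x_k-x^*\|^2.$$

## 5 Counterexamples for Long Steps

The conditions on $c_u$ in Theorems 3 and 4 are the only hypotheses above that do not appear in [12]. The next result shows that they cannot be weakened.

**Proposition 6.** *Let $c_l<2$.*

*(a) If $c_u>2$, then for every OT problem and all $\mu_0,\nu_0,\kappa,\gamma,\rho_0$, some initial point and admissible step sizes give $\inf_k\|g_k\|>0$. For every small enough tolerance, this run neither terminates nor converges to $x^*$.*

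*(b) If $c_u\ge2$, $\mu_0=\kappa<2/3$, and $\varepsilon_{tol}=0$, then some OT problem has an infinite run in which every third step is rejected.*

The discrepancy comes from Lemma 8 of [12]. Its proof uses the stationarity equation $g_k+B_k(\xi_kp_k)=0$. The left side equals $(1-\xi_k)g_k$, so that equation holds only for $\xi_k=1$. Identity (4) holds for every step size.

## 6 Conclusion

The convergence theory of SSNS rests on one estimate. The sparse matrix $A_k$ is within $O(\|g_k\|)$ of the true Hessian matrix on a ball containing both the trial point and the optimum. Applied toward the trial point, this gives (1), and hence global convergence and eventual acceptance. Applied toward the optimum, it gives the quadratic rate. The proof covers any sparsification rule satisfying (3).

**Limitations** As in [12], the linear systems are assumed to be solved exactly. The constants depend on the problem and on the initial level set, and they can be large when $\eta$ is small.

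## A Proof of Theorems

In Sections A.1 and A.2, we write a vector in $\mathbb R^{n+m-1}$ as $d=(u^T,\tilde v^T)^T$, where $u\in\mathbb R^n$, $v\in\mathbb R^m$, and $v_m=0$.

### A.1 Proof of Theorem 1

The claims about entries and their sums are immediate from (3). The norm bound holds because $D$ is symmetric and

$$\eta\,|d^TDd|=\Big|2\sum_{i,j}\Delta_{ij}u_iv_j\Big|\le\sum_{i,j}\Delta_{ij}(u_i^2+v_j^2)\le\delta\|d\|^2.\qquad\square$$

### A.2 Proof of Theorem 2

We have $\eta\,d^TH_\delta d=\sum_{i,j}\big[T_{ij}(u_i^2+v_j^2)+2(T_{ij}-\Delta_{ij})u_iv_j\big]$. Since $0\le T_{ij}-\Delta_{ij}\le T_{ij}$,

$$\sum_{i,j}T_{ij}(|u_i|-|v_j|)^2\ \le\ \eta\,d^TH_\delta d\ \le\ 2\sum_{i,j}T_{ij}(u_i^2+v_j^2).$$

The right side equals $2\sum_ir_iu_i^2+2\sum_jc_jv_j^2$, which gives the upper bound.

For the lower bound, it suffices to show that $Q=\sum_{i,j}(|u_i|-|v_j|)^2$ is at least $\|d\|^2/2$. The terms with $j=m$ give $Q\ge\|u\|^2$. Moreover, for each $i$,

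$$\sum_j(|u_i|-|v_j|)^2\ge\min_{t\in\mathbb R}\sum_j(t-|v_j|)^2=\|v\|^2-\frac{\|v\|_1^2}{m}\ge\frac{\|v\|^2}{m},$$

because $v_m=0$ implies $\|v\|_1^2\le(m-1)\|v\|^2$. Summing over the $n\ge m$ rows gives $Q\ge\|v\|^2$. Hence $2Q\ge\|d\|^2$. $\square$

### A.3 Proof of Theorem 3

We first fix some constants. Let $S=\{x:f(x)\le f(x_0)\}$. Since $a$ and $b$ each sum to one,

$$f(x)=\sum_{i,j}\varphi_{ij}(\alpha_i+\beta_j),\qquad\varphi_{ij}(z)=\eta e^{(z-M_{ij})/\eta}-a_ib_jz.$$

Each $\varphi_{ij}$ is bounded below and tends to $+\infty$ as $|z|\to\infty$. Thus every $\alpha_i+\beta_j$ is bounded on $S$. Taking $j=m$ bounds $\alpha$, and then $\beta$ is bounded too, so $S$ is compact. By Theorem 2 with $\delta=0$, $f$ is strictly convex. Therefore $S$ is convex, and $f$ has a unique minimizer $x^*\in S$.

Compactness and Theorem 2 provide constants $\sigma,\Lambda,G>0$ such that

$$\sigma I\preceq H_\delta(x)\preceq\Lambda I,\qquad\|g(x)\|\le G\qquad(x\in S,\ \delta\ge0).\tag{5}$$

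Since $g(x^*)=0$, we have $g(x)=\bar H(x)(x-x^*)$, where $\bar H(x)=\int_0^1H(x^*+t(x-x^*))\,dt$. Hence

$$\sigma\|x-x^*\|\le\|g(x)\|\le\Lambda\|x-x^*\|\qquad(x\in S).\tag{6}$$

**Lemma 7.** *There is a constant $C>0$ such that, whenever $x\in S$, $\delta=\nu_0\|g(x)\|^\gamma$, and $\|y-x\|\le2\|g(x)\|/\sigma$,*

$$\|H(y)-H_\delta(x)\|\le C\|g(x)\|.$$

*Proof.* The smooth map $H$ has a Lipschitz constant $\ell$ on the compact convex set of points within distance $2G/\sigma$ of $S$. By Theorem 1 and $\gamma\ge1$,

$$\|H(y)-H_\delta(x)\|\le\ell\|y-x\|+\frac\delta\eta\le\Big(\frac{2\ell}\sigma+\frac{\nu_0G^{\gamma-1}}\eta\Big)\|g(x)\|.\qquad\square$$

**Lemma 8.** *Let $c_u\le2$. Then every iteration satisfies (1) and $f(x_{k+1})\le f(x_k)$. In particular, all iterates lie in $S$.*

*Proof.* Assume inductively that $x_k\in S$, and let $w_k$ be the denominator in (1). As the algorithm has not stopped, $g_k$ and $p_k$ are nonzero. By (4) and (5),

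$$P_k\ge\xi_kw_k\|p_k\|^2>0.$$

An accepted step therefore decreases $f$, and a rejected one leaves it unchanged, so $x_{k+1}\in S$.

By Taylor's theorem, for some $y$ on the segment from $x_k$ to $x_k+\xi_kp_k$,

$$(1-\rho_k)P_k=f(x_k+\xi_kp_k)-f(x_k)+P_k=\tfrac12\xi_k^2\,p_k^T\big(H(y)-A_k\big)p_k.$$

Here $\|y-x_k\|\le2\|p_k\|\le2\|g_k\|/\sigma$, because $B_k\succeq\sigma I$. Lemma 7 and $\xi_k\le2$ give $|1-\rho_k|P_k\le\xi_kC\|g_k\|\|p_k\|^2$. Combining this with the lower bound on $P_k$ proves (1). $\square$

We now prove Theorem 3. By (1), $|\rho_k-1|\le C/\mu_k$. The multiplier is quadrupled only when $\rho_k<\rho_0<\frac12$, which forces $\mu_k<2C$. In all other cases, $\mu_{k+1}$ lies between $\mu_k$ and $\kappa$. Consequently,

$$\underline\mu:=\min\{\mu_0,\kappa\}\ \le\ \mu_k\ \le\ \max\{\mu_0,\kappa,8C\}=:\bar\mu.$$

A bounded positive sequence cannot be quadrupled at every large $k$, so $\rho_k\ge\rho_0$ for infinitely many $k$. At these indices the step is accepted, and (4), together with $\|g_k\|=\|B_kp_k\|\le(\Lambda+\bar\mu G)\|p_k\|$, gives

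$$f(x_k)-f(x_{k+1})\ge\rho_0P_k\ge\frac{\rho_0c_l\underline\mu}{(\Lambda+\bar\mu G)^2}\,\|g_k\|^3.$$

The left side tends to zero, since $f(x_k)$ is nonincreasing and bounded below. Along these indices, therefore, $g_k\to0$, and $x_k\to x^*$ by (6). By monotonicity, the whole sequence $f(x_k)$ tends to $f(x^*)$. Every limit point of $\{x_k\}$ in the compact set $S$ thus equals $x^*$. Hence $x_k\to x^*$ and $g_k\to0$. $\square$

### A.4 Proof of Theorem 4

Since $c_u<2$, inequality (1) and Theorem 3 give

$$|\rho_k-1|\le\frac{C\|g_k\|}{(1-c_u/2)\sigma}\to0.$$

So $\rho_k\ge1-\rho_0$ for all large $k$. From then on every step is accepted, and the recursion $\mu_{k+1}=\max\{\mu_k/2,\kappa\}$ reaches $\kappa$ in finitely many iterations and stays there. $\square$

### A.5 Proof of Theorem 5

A run with $\xi_k\equiv1$ is also a run with $c_l=c_u=1$, so Theorem 4 applies. For all large $k$, we have $\mu_k=\kappa$ and

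$$x_{k+1}-x^*=x_k-x^*-B_k^{-1}g_k=B_k^{-1}\big(B_k-\bar H(x_k)\big)(x_k-x^*).$$

By (6), the segment from $x^*$ to $x_k$ lies within distance $\|g_k\|/\sigma$ of $x_k$. Averaging Lemma 7 over this segment gives $\|B_k-\bar H(x_k)\|\le(C+\kappa)\|g_k\|$. Using $B_k\succeq\sigma I$ and (6) once more,

$$\|x_{k+1}-x^*\|\le\frac{(C+\kappa)\Lambda}{\sigma}\,\|x_k-x^*\|^2.\qquad\square$$

## B Verification of the Counterexamples

This appendix proves Proposition 6, and is not used in the convergence proofs.

We first describe one iteration near the optimum. Fix a positive step size $\xi\ne2$ and a bound $\hat\mu$. Start from $x^*+h$, where $h\ne0$, with a multiplier $\mu\in(0,\hat\mu]$, and write $H^*=H(x^*)$. All estimates below hold as $h\to0$, uniformly in $\mu$.

The gradient is $H^*h+O(\|h\|^2)$. By Theorem 1, the matrices $A$ and $B$ of Algorithm 1 are both $H^*+O(\|h\|)$. Hence $p=-h+O(\|h\|^2)$. By Taylor's theorem and (4), the actual and predicted decreases both have the form

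$$\xi(1-\xi/2)\,h^TH^*h+O(\|h\|^3).$$

Since $\xi\ne2$ and $H^*$ is positive definite, their ratio tends to one. For small $h$, the step is therefore accepted, and the new error and multiplier are

$$h^+=(1-\xi)h+O(\|h\|^2),\qquad\mu^+=\max\{\mu/2,\kappa\}.\tag{7}$$

For both parts, fix $\xi'\in(1,2)$ with $\xi'\ge c_l$.

**Part (a).** Let $\hat\mu=\max\{\mu_0,\kappa\}$ and $\theta=(\xi'-1)/2$. Choose $R>0$ so small that, for $0<\|h\|\le c_uR$, (7) applies to both step sizes $\xi'$ and $c_u$, with

$$\frac{\|h^+\|}{\|h\|}\in[\theta,1]\ \text{ for }\xi=\xi',\qquad\frac{\|h^+\|}{\|h\|}\in[1,c_u]\ \text{ for }\xi=c_u.$$

This is possible because the limiting ratios are $\xi'-1\in(\theta,1)$ and $c_u-1\in(1,c_u)$.

Start with $\|x_0-x^*\|=R$. Take $\xi_k=c_u$ when $\|x_k-x^*\|\le R$, and $\xi_k=\xi'$ otherwise. By induction, $\mu_k\le\hat\mu$ and $\theta R\le\|x_k-x^*\|\le c_uR$ for all $k$. The gradient is continuous and nonzero on this compact shell, so $\inf_k\|g_k\|>0$.

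**Part (b).** Take $n=m=1$, $\eta=1$, and $M=0$, so that $f(x)=e^x-x$ and $x^*=0$. Consider an iteration from a small $x<0$ with $\mu=\kappa$ and $\xi=2$. Then $p=|x|+O(x^2)$, and

$$P=2\kappa|x|^3+O(x^4),\qquad(1-\rho)P=e^x\big(e^{2p}-1-2p-2p^2\big)=\tfrac43|x|^3+O(x^4).$$

Thus $\rho\to1-2/(3\kappa)<0$ as $x\uparrow0$.

Now start from a sufficiently small $x_0<0$, and repeat the step sizes $(2,\xi',\xi')$. The first step is rejected and raises the multiplier to $4\kappa$. By (7) with $\hat\mu=4\kappa$, each of the next two steps halves the multiplier and multiplies $x$ by a number in $(-1,0)$. Hence $x_0<x_3<0$ and $\mu_3=\kappa$, and the pattern repeats forever. $\square$
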